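# SUCCESSIVE APPROXIMATIONS THAT CONVERGE ONLY WEAKLY

Claude

*Autonomous unpublished manuscript*

Z. Opial [15] proved that the iterates of an asymptotically regular nonexpansive self-mapping of a closed convex set converge weakly, provided that there is a fixed point and that the space is uniformly convex with a weakly continuous duality mapping. This covers Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$. In Hilbert space, A. Genel and J. Lindenstrauss [9] showed that norm convergence may fail; see [2], [3], [11] for further examples, and [13] for Cesàro means of order preserving mappings. Hilbert space examples carry over to spaces containing $\ell^2$ isometrically, but not to $\ell^p$ with $p\ne2$, where we know of no earlier example. Our main purpose is to show that norm convergence fails in *every* infinite-dimensional space satisfying the above hypotheses, even for a weakly continuous mapping defined on the whole space.

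In §1 we build a model in $\ell^p$, and in §2 we deduce the result just stated. In §3 and §4 a nonlinear transfer of the model gives examples on weakly compact convex subsets of many other spaces, including every infinite-dimensional closed subspace of $L^p$, $1<p<\infty$. In §5 we turn to Opial's description of the weak limit as the fixed point asymptotically nearest to the orbit. We show that it fails in $L^p[0,1]$ for $1<p<\infty$, $p\ne2$, and we find the exact factor by which it can fail.

**1.** All spaces are real, and weak continuity means weak sequential continuity. A *Mann sequence* of a self-mapping $T$ of a convex set is a sequence

$$x_{k+1}=(1-t_k)x_k+t_kTx_k,\qquad 0\le t_k\le1,\quad \sum t_k=\infty .$$

This includes the sequences $\{T^kx\}$ and $\{(\lambda I+(1-\lambda)T)^kx\}$, $0<\lambda<1$, of [15]. By a theorem of S. Ishikawa [12], if $T$ is nonexpansive, $\sup t_k<1$ and $\{x_k\}$ is bounded, then $x_k-Tx_k\to0$.

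Let $C$ be a closed convex set containing $0$. We call $T:C\to C$ *drifting* if:

(i) $T$ is nonexpansive, weakly continuous and asymptotically regular (that is, $T^{k+1}x-T^kx\to0$ for all $x$), and $0$ is its only fixed point;

(ii) every Mann sequence of $T$ converges weakly to $0$;

(iii) for every $\varepsilon>0$ there is an $x\ne0$ in $C$ such that every Mann sequence starting at $x$ satisfies $\|x_k\|\ge(1-\varepsilon)\|x\|$ for all $k$.

As in [2] and [11], our orbits will turn more and more slowly from one coordinate direction to the next. Throughout, $w_j=2^{-j^2}$, so that $\sum w_j<1$ and $\sum_{i>j}w_i\le4^{-j}w_j$.

LEMMA 1. *Let $U$ be a nonexpansive self-mapping of a convex set $C$. Let $\{a_j\}$, $\{b_j\}$ be bounded sequences in $C$ with $\sum\|a_{j+1}-b_j\|<\infty$, and suppose that, for some constant $K$,*

$$\|Uy-y-w_j(b_j-y)\|\le K4^{-j}w_j\qquad(y\in[a_j,b_j],\ j\ge1).\tag{1}$$

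*Then there are numbers $\rho_j\to0$ such that every Mann sequence of $U$ starting at $a_j$ has a subsequence with $\|x_{k_i}-a_i\|\le\rho_j$ for all $i\ge j$.*

PROOF. Put $k_j=0$ and suppose $k_i$ chosen. Let $y_{k_i}=a_i$ and $y_{k+1}=y_k+t_kw_i(b_i-y_k)$. These points lie in $[a_i,b_i]$, so

$$\|x_{k+1}-y_{k+1}\|\le\|x_k-y_k\|+K4^{-i}w_it_k .$$

Let $k_{i+1}$ be the first $l$ for which $w_i\sum_{k_i\le k<l}t_k\ge i$. This quantity is then at most $i+1$, and $\|y_l-b_i\|\le e^{-i}\|a_i-b_i\|$. Hence

$$\|x_{k_{i+1}}-a_{i+1}\|\le\|x_{k_i}-a_i\|+K(i+1)4^{-i}+e^{-i}\|a_i-b_i\|+\|a_{i+1}-b_i\| .$$

Take for $\rho_j$ the sum over $i\ge j$ of the last three terms. ∎

To obtain (1) we use series of mappings, in the manner of R. E. Bruck [6]. Let $R_j$ be nonexpansive self-mappings of a closed convex set, all fixing $0$. Then

$$M=I+\sum_j w_j(R_j-I)\tag{2}$$

is another such mapping. It satisfies (1) with $K=2\sup_j\max(\|a_j\|,\|b_j\|)$ provided that

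$$R_jy=b_j\quad\text{and}\quad R_iy=y\qquad(y\in[a_j,b_j],\ i<j).\tag{3}$$

The $R_j$ will come from the following remark. Suppose that a mapping of a convex subset of a normed plane is given on the two sides of a line by two linear contractions which agree on the line. Then it is nonexpansive, as one sees by splitting a segment where it meets the line.

Let $1<p<\infty$. We write $|\cdot|$ for the norm of $\ell^p$, $e_n$ for its unit vectors and $P$ for its positive cone.

LEMMA 2. *There are a nonexpansive $M:P\to P$ with $M0=0$, points $v_j\in P$ with $1\ge|v_j|\to r>0$, and indices $1=n(1)\le n(2)\le\cdots\to\infty$ such that:*

(a) *$(My)_n$ depends only on $y_{n-1},y_n,y_{n+1}$, and vanishes if $y_{n-1}=y_n=0$ (here $y_0=0$);*

(b) *the segment $[v_j,v_{j+1}]$ lies in the span of $e_{n(j)}$ and $e_{n(j)+1}$;*

(c) *$|My-y-w_j(v_{j+1}-y)|\le2\cdot4^{-j}w_j$ on this segment.*

PROOF. For each $n$, subdivide by finitely many points the positive arc of the unit circle joining $e_n$ to $e_{n+1}$ in their plane. List all the points in order as $u_1=e_1,u_2,\dots$, and let $n(j)$ be the number of the arc containing $u_j$ and $u_{j+1}$. Let $g_j$ and $h_j$ be the norming functionals of $u_j$ and $u_{j+1}$ in that plane, and put $c_j=h_j(u_j)$. Since $g_j(u_{j+1}-u_j)\le0$,

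$$0\le1-c_j\le\|h_j-g_j\|\,|u_{j+1}-u_j| .$$

Each arc has length at most $2$, and the norming functional varies continuously along it. We may therefore take the subdivisions so fine that $\sum(1-c_j)\le\frac12$. Put $v_j=c_1\cdots c_{j-1}u_j$. Then $|v_j|$ decreases to some $r\ge\frac12$, and (b) holds.

Let $n=n(j)$. The ray through $u_{j+1}$ cuts the quadrant spanned by $e_n,e_{n+1}$ into two closed sectors. Define $R_jy=h_j(y)u_{j+1}$ on the sector containing $e_n$, and $R_jy=y$ on the other, which may reduce to the ray through $e_{n+1}$. Extend $R_j$ to $P$ by leaving the remaining coordinates unchanged. By the remark above, $R_j$ is a nonexpansive self-mapping of $P$.

We check (3) with $a_j=v_j$, $b_j=v_{j+1}$. The linear formula for $R_j$ applies on $[v_j,v_{j+1}]$ and sends both ends to $v_{j+1}$. If $i<j$ and $n(i)=n(j)$, the segment lies in the sector fixed by $R_i$. If $n(i)<n(j)$, it is fixed because $R_iy=y$ whenever $y_{n(i)}=0$. Thus the mapping (2) satisfies (c). Only the $R_i$ with $n(i)\in\{n-1,n\}$ alter the $n$th coordinate, and they fix $y$ if $y_{n-1}=y_n=0$. This gives (a). ∎

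By (a) and the bound $|My|\le|y|$, the mapping $M$ is weakly continuous. The next lemma says what is needed to move it to another space.

LEMMA 3. *Let $C$ be a closed convex set containing $0$ in a reflexive space $X$. Let $B:\ell^p\to X$ be bounded and linear, with $Bv_j\in C$ and $\|Bv_j\|\to r$. Let $S:C\to P$ be weakly continuous, with*

$$|SBy-y|\le3\cdot4^{-j}w_j\qquad(y\in[v_j,v_{j+1}],\ j\ge1).\tag{4}$$

*If $U=BMS$ is a nonexpansive self-mapping of $C$ with fixed point set $\{0\}$, then $T=\frac12(I+U)$ is drifting.*

PROOF. A Mann sequence of $T$ is a Mann sequence of $U$ with steps at most $\frac12$, and its norms are nonincreasing. Ishikawa's theorem gives $x_k-Ux_k\to0$. As $U$ is weakly continuous, every weak subsequential limit is a fixed point. This proves (i) and (ii).

By (c) and (4), $U$ satisfies (1) with $a_j=Bv_j$, $b_j=Bv_{j+1}$ and $K=5\|B\|$. By Lemma 1, a Mann sequence starting at $Bv_j$ has $\inf\|x_k\|\ge r-\rho_j$. Since $\|Bv_j\|\to r$, (iii) follows. ∎

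In verifying (4) we shall use the numbers

$$\delta_n=\min\{4^{-j}w_j:\ n(j)\le n\}>0 .$$

**2.** A *duality mapping* is a mapping $J:X\to X^*$ with $(Jx,x)=\|Jx\|\,\|x\|$ and $\|Jx\|=\mu(\|x\|)$, where $\mu$ is continuous and strictly increasing and $\mu(0)=0$.

THEOREM 1. *Every infinite-dimensional reflexive Banach space $X$ with a weakly continuous duality mapping admits a drifting mapping $T:X\to X$.*

PROOF. We first determine $p$. The integral formula used for this appears in [10], and the passage to a power is of the kind found in [4].

Put $\Phi(t)=\int_0^t\mu$. Then $Jx$ is a subgradient of $\Phi(\|\cdot\|)$ at $x$. If $z_m\to0$ weakly and $\|z_m\|\to s$, bounded convergence gives

$$\Phi(\|y+z_m\|)-\Phi(\|z_m\|)=\int_0^1(J(z_m+ty),y)\,dt\longrightarrow\int_0^1(J(ty),y)\,dt=\Phi(\|y\|).$$

Thus $\|y+z_m\|\to\Phi^{-1}(\Phi(\|y\|)+\Phi(s))$. All nonnegative values of $\|y\|$ and $s$ occur here, because $X$ contains a weakly null sequence of unit vectors. Replacing $y,z_m$ by $cy,cz_m$, $c>0$, we see that the increasing function $t\mapsto\Phi(c\Phi^{-1}(t))$ is additive, hence linear. So $\Phi(ca)\Phi(1)=\Phi(c)\Phi(a)$, and $\Phi(a)=\Phi(1)a^p$, where $p>1$ by strict convexity. Consequently

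$$\lim\|y+z_m\|^p=\|y\|^p+s^p.\tag{5}$$

Fix a weakly null sequence of unit vectors $z_m$. Their norming functionals $z_m^*=Jz_m/\mu(1)$ are weakly null too. With $q=p/(p-1)$, we claim that

$$\limsup\|g+bz_m^*\|^q\le\|g\|^q+|b|^q\qquad(g\in X^*,\ b\in\mathbb R).\tag{6}$$

Let $g+bz_m^*$ attain its norm at the unit vector $y_m$. Pass to a subsequence which realizes the upper limit and along which $y_m\to y$ weakly and $\|y_m-y\|\to s$. Then

$$(g+bz_m^*)(y_m)=g(y)+bz_m^*(y_m-y)+o(1)\le\|g\|\,\|y\|+|b|s+o(1).$$

By (5), $\|y\|^p+s^p=1$, and Hölder's inequality gives (6).

Next we construct an asymptotically isometric copy of $\ell^p$. Such copies of $\ell^1$ were used to transplant nonexpansive mappings in [7]. Choose $\kappa_n>1$ so close to $1$ that $\beta_n=\prod_{i\ge n}\kappa_i^{-1}$ satisfies $\beta_n^2\ge1-\delta_n$. We select a biorthogonal system $(f_n,g_n)$ such that

$$\|y+af_n\|^p\le\kappa_n^p(\|y\|^p+|a|^p),\qquad\|g+bg_n\|^q\le\kappa_n^q(\|g\|^q+|b|^q)\tag{7}$$

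for all scalars $a,b$ and all $y$, $g$ in the spans of the earlier $f_i$, $g_i$. Given the earlier terms, put

$$\tilde z_m=z_m-\sum_{i<n}g_i(z_m)f_i,\qquad\tilde z_m^*=z_m^*-\sum_{i<n}z_m^*(f_i)g_i .$$

Both corrections tend to zero in norm. By equicontinuity, (5) and (6) hold uniformly on bounded subsets of finite-dimensional spaces. Hence $f_n=\tilde z_m$ and $g_n=\tilde z_m^*/\tilde z_m^*(\tilde z_m)$ will do for large $m$.

Iterating (7), we obtain, for finite sums,

$$\Big\|\sum a_n\beta_nf_n\Big\|^p\le\sum|a_n|^p,\qquad\Big\|\sum b_n\beta_ng_n\Big\|^q\le\sum|b_n|^q .$$

Therefore $Be_n=\beta_nf_n$ and $Ax=(\beta_ng_n(x))_n$ define linear contractions $B:\ell^p\to X$ and $A:X\to\ell^p$, with $ABe_n=\beta_n^2e_n$.

Let $Sx$ be the positive part of $Ax$. Then $S$ is nonexpansive and weakly continuous, and (4) holds by the choice of $\beta_n$. From $|ABv_j|\le\|Bv_j\|\le|v_j|$ we get $\|Bv_j\|\to r$. The mapping $BMS$ is nonexpansive and fixes $0$. If $x$ is a fixed point, then $x=By$ with $y=MSx\in P$, and $|y|\le|Sx|=|ABy|$. Since every $\beta_n<1$, this forces $y=0$. Lemma 3 completes the proof. ∎

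Thus, for any given space satisfying the hypotheses of Theorems 2 and 3 of [15], weak convergence can be replaced by norm convergence if and only if the space is finite-dimensional. This remains true for the weakly continuous mappings considered by H. Schaefer [17].

**3.** The linear contractions of §2 exist because the error in (7) can be charged to individual coordinates. We now assume only estimates on tails, and give up the requirement $C=X$.

THEOREM 2. *Let $1<p<\infty$. Suppose that a Banach space $X$ contains a sequence $\{f_i\}$ such that, for some $\varepsilon_n\to0$, all $n$ and all finitely supported $\{a_i\}$,*

$$\Big\|\sum_{i\ge1}a_if_i\Big\|\ge(1-\varepsilon_n)\Big(\sum_{i\ge n}|a_i|^p\Big)^{1/p},\qquad\Big\|\sum_{i\ge n}a_if_i\Big\|\le(1+\varepsilon_n)\Big(\sum_{i\ge n}|a_i|^p\Big)^{1/p}.\tag{8}$$

*Then some weakly compact convex subset of $X$ admits a drifting mapping.*

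We shall absorb the errors $\varepsilon_n$ by a shrinking factor $1-\theta(y)$ which tends to $1$ along the orbit. The variation of $\theta$ causes an expansion of its own. To compensate for it, we embed $\ell^p$ by vectors with slowly decreasing tails, so that every coordinate contributes to every lower estimate in (8).

PROOF. Choose integers $1\le m_1<m_2<\cdots$ such that $\eta_n=2^{-m_n}$ satisfies

$$\eta_n^{1/2}\le(\delta_n/4p)^p.\tag{9}$$

List the pairs $(n,m)$ with $m\ge m_n$ in order of increasing $m$; there are finitely many for each $m$. Condition (8) passes to subsequences. Attach to these pairs the successive terms $f_{n,m}$ of a subsequence so sparse that, for the tail starting at the first pair with second entry $m$, (8) holds with error $2^{-m-2}$.

Define $\gamma_k>0$ by $\sum_{k\ge l}\gamma_k^p=2^{-l/2}$ for $l\ge0$, and put

$$Be_n=\sum_{m\ge m_n}\gamma_{m-m_n}f_{n,m}.$$

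By (8), $B$ extends to an isomorphism of $\ell^p$ onto a subspace of $X$. We may assume that this subspace is $X$.

For $0<\theta\le\eta_1$ and $h\in\ell^p$ we claim that

$$\|Bh\|\ge\Big(1-\frac\theta4\Big)\Big(\sum_{\eta_n\le\theta}|h_n|^p+\theta^{1/2}\sum_{\eta_n>\theta}|h_n|^p\Big)^{1/p},\tag{10}$$

$$\|Bh\|\le\Big(1+\frac\theta4\Big)|h|\qquad\text{if }h_n=0\text{ whenever }\eta_n>\theta.\tag{11}$$

Indeed, take $m$ with $2^{-m}\le\theta<2^{1-m}$, and apply (8) to the tail of pairs with second entry at least $m$. If $\eta_n\le\theta$, then $m_n\ge m$ and $Be_n$ lies entirely in this tail. Otherwise the $p$th powers of its coefficients in the tail add up to $2^{-(m-m_n)/2}\ge\theta^{1/2}$. This proves the claim. Taking $\theta=\eta_{n(j)}$ shows that $\|Bv_j\|\to r$.

On $P_1=\{y\in P:|y|\le1\}$ define

$$\theta(y)=\max_n\,\eta_n\min(1,y_n/\delta_n)^{2p},\qquad(Dy)_n=(y_n-\delta_n)^+,\qquad Gy=(1-\theta(y))Dy .$$

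Put $C=B(P_1)$ and $S=GB^{-1}$. The set $C$ is convex and weakly compact. Since $\eta_n\to0$, the function $\theta$ is weakly continuous, and so is $S$. Since $\eta_n\le\delta_n$ and the points in (4) have at most two nonzero coordinates, (4) holds. Also $|MGy|\le|Gy|<|y|$ for $y\ne0$, so $BMS$ maps $C$ into itself with fixed point set $\{0\}$. By Lemma 3 it remains to prove that

$$\|BMG(y+h)-BMGy\|\le\|Bh\|\qquad(y,\ y+h\in P_1).\tag{12}$$

By continuity we may assume that $y$ and $h\ne0$ are finitely supported. Put $y(s)=y+sh$ and write $\theta$ for $\theta(y(s))$, which is positive for $0<s<1$. The function $\theta^{1/(2p)}$ is a maximum of finitely many piecewise affine functions of $s$. So, apart from finitely many points, $[0,1]$ splits into open intervals on each of which the set $E=\{n:y_n(s)\ge\delta_n\}$ is constant and one index $i$ attains the maximum defining $\theta$. We work on one such interval. Note that $\eta_n\le\theta$ for $n\in E$.

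Let primes denote derivatives in $s$, and let $h_E$ be the restriction of $h$ to $E$. We have $(Gy(s))'=(1-\theta)h_E-\theta'Dy(s)$ and $|Dy(s)|\le1$. With $b=2|\theta'|/\theta$, Hölder's inequality gives

$$|(Gy(s))'|\le(1-\theta)|h_E|+\frac\theta2\,b\le\Big(1-\frac\theta2\Big)\big(|h_E|^p+\theta b^p\big)^{1/p}.$$

If $i\in E$, then $b=0$. If $i\notin E$, then $b=4p|h_i|/y_i(s)$ and $y_i(s)^p=\delta_i^p(\theta/\eta_i)^{1/2}$, so (9) yields $\theta b^p\le\theta^{1/2}|h_i|^p$. In both cases (10) gives

$$|(Gy(s))'|\le\frac{1-\theta/2}{1-\theta/4}\,\|Bh\| .$$

By (a), $MGy(s)$ is a Lipschitz curve in a finite-dimensional space. Since $M$ is nonexpansive, its derivative has norm at most $|(Gy(s))'|$ almost everywhere. Again by (a), its coordinates below $\min E$ vanish throughout the interval, and the curve is zero there if $E$ is empty. As $\eta_n$ decreases, (11) applies to the derivative. Therefore, almost everywhere,

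$$\|(BMGy(s))'\|\le\frac{(1+\theta/4)(1-\theta/2)}{1-\theta/4}\,\|Bh\|\le\|Bh\| .$$

Integration gives (12). ∎

**4.** A Banach space is *stable*, in the sense of J.-L. Krivine and B. Maurey [14], if $\lim_m\lim_n\|x_m+y_n\|=\lim_n\lim_m\|x_m+y_n\|$ for all bounded sequences for which both sides exist. The spaces $L^p$ and $L^p(L^q)$, $1\le p,q<\infty$, and their closed subspaces are stable [14].

THEOREM 3. *A Banach space $X$ has a weakly compact convex subset admitting a drifting mapping in each of the following cases:*

(A) *$X$ is infinite-dimensional, reflexive and stable;*

(B) *$\liminf\|z_m\|\le\liminf\|y+z_m\|$ for all $y\in X$ and all weakly null $\{z_m\}$, and for some $1<p<\infty$ there is a sequence $\{f_i\}$ in $X$ such that $\|\sum_{i\ge n}a_if_i\|\to1$ as $n\to\infty$, uniformly over finitely supported $\{a_i\}$ with $\sum_{i\ge n}|a_i|^p=1$.*

PROOF. In each case we verify (8).

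(A) We may assume $X$ separable. The theorem of Krivine and Maurey [14] provides a nontrivial symmetric $\ell^p$-type on $X$, where $1<p<\infty$ by reflexivity. Explicitly, there are unit vectors $z_m$ such that $\sigma(y,a)=\lim\|y+az_m\|$ exists for all $y\in X$ and $a\in\mathbb R$, is even in $a$, and satisfies

$$\lim_m\sigma(y+az_m,b)=\sigma\big(y,(|a|^p+|b|^p)^{1/p}\big).$$

We make the usual extraction. Evenness and convexity give $\sigma(y,a)\ge\max(\|y\|,|a|)$. By homogeneity and compactness we can thus choose $f_k$ successively among the $z_m$ so that

$$1-2^{-k}\le\frac{\sigma(y+af_k,b)}{\sigma\big(y,(|a|^p+|b|^p)^{1/p}\big)}\le1+2^{-k}$$

whenever $y\in\operatorname{span}(f_1,\dots,f_{k-1})$ and $(y,a,b)\ne0$. For a nonzero finitely supported $\{a_i\}$ put

$$s_k=\sigma\Big(\sum_{i<k}a_if_i,\ \Big(\sum_{i\ge k}|a_i|^p\Big)^{1/p}\Big).$$

Then $|s_{k+1}/s_k-1|\le2^{-k}$, and $s_k=\|\sum a_if_i\|$ for large $k$. Moreover $s_n\ge(\sum_{i\ge n}|a_i|^p)^{1/p}$, with equality if $a_i=0$ for $i<n$. These facts give (8).

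(B) Let $Y\subset X$ be finite-dimensional and let $\varepsilon>0$. For large $m$ we have $\|y+z\|\ge(1-\varepsilon)\|z\|$ for all $y\in Y$ and $z\in\operatorname{span}\{f_i:i\ge m\}$. Otherwise there would be unit vectors $z_m$ in these spans and points $y_m\in Y$ with $\|y_m+z_m\|<1-\varepsilon$. The $z_m$ are weakly null, since a tail of $\{f_i\}$ is equivalent to the basis of $\ell^p$. A subsequence of $\{y_m\}$ converges, and this contradicts the first hypothesis.

Now choose a subsequence of $\{f_i\}$ by applying this observation at the $k$th step with $\varepsilon=2^{-k}$ and $Y$ the span of the terms already chosen. This subsequence satisfies (8). ∎

We make no assertion about arbitrary uniformly convex spaces.

**5.** Let $F$ be the fixed point set of a nonexpansive mapping, and for a Mann sequence put $d(y)=\lim\|x_k-y\|$, $y\in F$. The proofs in [15] identify the weak limit of the iterates as the point at which $d$ is least. They rest on an inequality which, as shown there, fails in $L^p$, $p\ne2$, for sequences of the form $\{\phi(nt)\}$.

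Weak convergence in $L^p$ was later obtained by other means; see [16]. One may therefore ask whether such sequences are simply never encountered by asymptotically regular iterations. The isometry $f(t)\mapsto f(2t)$ generates one, but it is not asymptotically regular. We show that they are encountered, and that one mapping serves for all $p$ and all distributions of $\phi$.

THEOREM 4. *There is a mapping $T$ of $L^1[0,1]$ into itself with the following properties for every $1<p<\infty$.*

(A) *$T$ is a nonexpansive asymptotically regular self-mapping of $L^p$. Its fixed points in $L^p$ are the constants, and every Mann sequence in $L^p$ converges weakly to $\int x_0$.*

(B) *Let $\phi\in L^p$ be nonincreasing on $(0,1)$ and extended with period $1$, and put $\phi_n(t)=\phi(2^{n^2}t)$. Given $\varepsilon>0$, for all sufficiently large $m$ every Mann sequence starting at $\phi_m$ has a subsequence with $\|x_{k_n}-\phi_n\|_p\le\varepsilon$ for all $n\ge m$.*

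PROOF. Partition the positive integers into infinite lists, the $n$th of which begins with $n^2+1,\dots,n^2+n$. Let $V_n(t)$ be the number whose binary digits are the digits of $t$ at the places of the $n$th list. Let $\xi_n$ be the image of $V_n$ under the decreasing function which carries the uniform law to the standard normal law. Up to null sets, $t\mapsto(\xi_n)$ identifies $[0,1]$ with $\mathbb R^{\mathbb N}$ under the Gaussian product measure.

Both $V_n$ and the fractional part of $2^{n^2}t$ are uniformly distributed, and they differ by at most $2^{-n}$. Approximating $\phi$ by continuous functions on $[0,1]$, we get

$$\|\phi_n-\phi(V_n)\|_p\to0.\tag{13}$$

Put $\Delta_n=2^{-n}\pi/2$ and

$$\xi_{n,l}=\xi_n\cos l\Delta_n+\xi_{n+1}\sin l\Delta_n,\qquad\zeta_{n,l}=-\xi_n\sin l\Delta_n+\xi_{n+1}\cos l\Delta_n .$$

Number the pairs $(n,l)$, $1\le l\le2^n$, lexicographically by $j=1,2,\dots$.

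If $l<2^n$, let $\tau_j$ be the reflection of the $(\xi_n,\xi_{n+1})$-plane which keeps $\xi_{n,l}$ and changes the sign of $\zeta_{n,l}$. It preserves the measure. Define

$$R_jf=\tfrac12(f+f\circ\tau_j)\quad\text{where }\zeta_{n,l}\cdot(f-f\circ\tau_j)<0,\qquad R_jf=f\quad\text{elsewhere}.$$

This is the mean of $f$ and its two-point rearrangement, or polarization (see [1]). On each pair of points exchanged by $\tau_j$, it acts on the two values as the identity on one side of the diagonal and by averaging on the other. By the remark in §1, it is nonexpansive in every $L^p$.

If $l=2^n$, let $R_j$ be the conditional expectation given $\xi_{n+1},\xi_{n+2},\dots$. Define $M$ by (2), using these $R_j$, and put $T=\frac12(I+M)$.

Every $R_j$ fixes the constants and preserves integrals. If $Mf=f$ in $L^p$, then strict convexity and $\|R_jf\|_p\le\|f\|_p$ give $R_jf=f$ for all $j$. By the zero-one law, $f$ is then constant. Ishikawa's theorem gives $x_k-Tx_k\to0$ for every Mann sequence of $T$. In a uniformly convex space, weak subsequential limits of such a sequence are fixed points (F. E. Browder [5]). Since $\int x_k=\int x_0$, (A) follows.

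Now let $\psi$ be a bounded nondecreasing smooth function on $\mathbb R$ with bounded first and second derivatives. For $j$ corresponding to $(n,l)$ put $a_j=\psi(\xi_{n,l-1})$ and

$$b_j=\tfrac12\big(\psi(\xi_{n,l-1})+\psi(\xi_{n,l+1})\big)\quad(l<2^n),\qquad b_j=R_ja_j\quad(l=2^n).$$

We verify (3). For $l<2^n$ we have

$$\xi_{n,l\pm1}=\xi_{n,l}\cos\Delta_n\pm\zeta_{n,l}\sin\Delta_n.\tag{14}$$

Hence every $y\in[a_j,b_j]$ satisfies $\zeta_{n,l}\cdot(y-y\circ\tau_j)\le0$, and $R_jy=\frac12(y+y\circ\tau_j)=b_j$. For $l=2^n$ the equality $R_jy=b_j$ is clear, and $b_j$ is a nondecreasing function of $\xi_{n+1}=\xi_{n,2^n}$.

Let $i<j$ correspond to $(n',l')$. The fixed point set of $R_i$ is convex. So it suffices to show that it contains the bounded nondecreasing functions of $\xi_{n,k}$ for $l-1\le k\le2^n$. This is evident if $R_i$ is a conditional expectation, since then $n'<n$. Otherwise

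$$\xi_{n,k}-\xi_{n,k}\circ\tau_i=2c\,\zeta_{n',l'},\qquad c=\int\xi_{n,k}\,\zeta_{n',l'},$$

and we need only $c\ge0$. If $n'=n$, then $l'\le k$ and $c=\sin((k-l')\Delta_n)\ge0$. If $n'=n-1$, then $c=\cos(l'\Delta_{n-1})\cos(k\Delta_n)\ge0$. If $n'<n-1$, then $c=0$. Thus (3) holds.

In all cases $a_{j+1}=\psi(\xi_{n,l})$. For $l<2^n$, (14) and Taylor's formula give $\|b_j-a_{j+1}\|_p=O(\Delta_n^2)$. For $l=2^n$,

$$\|b_j-a_{j+1}\|_p=\|R_j(a_j-a_{j+1})\|_p=O(\Delta_n).$$

The constants depend only on $p$ and $\psi$. The total for a given $n$ is $O(2^{-n})$, so Lemma 1 applies to $M$. For large $m$, therefore, every Mann sequence of $T$ starting at $\psi(\xi_m)$ passes in turn within $\varepsilon/3$ of each $\psi(\xi_n)$, $n\ge m$.

Finally, $\phi(V_n)$ is a nondecreasing function of $\xi_n$, the same function for all $n$. By truncation, smoothing and (13), we can choose $\psi$ so that $\|\phi_n-\psi(\xi_n)\|_p\le\varepsilon/3$ for large $n$. The distance between two Mann sequences with the same steps never increases, and (B) follows. ∎

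To measure the resulting failure, put

$$C_p=\sup\Big\{\Big\|f-\int f\Big\|_p:\ f\in L^p[0,1],\ \|f\|_p=1\Big\}.$$

This constant was computed by C. Franchetti [8]. Opial's example shows that $C_p>1$ for $p\ne2$. Indeed, let $\phi=1$ on $(0,\frac23)$ and $\phi=-2$ on $(\frac23,1)$, the jump being placed so that $\int\phi=0$. The derivative of $\|\phi-c\|_p^p$ at $c=0$ is $p(2^{p-1}-2)/3\ne0$.

THEOREM 5. *Let $1<p<\infty$. If the iterates of a nonexpansive asymptotically regular self-mapping of $L^p[0,1]$ converge weakly to a fixed point $w$, then*

$$d(w)\le C_p\inf_{y\in F}d(y),$$

*and $C_p$ cannot be replaced by any smaller constant. In particular, for every $p\ne2$ the weak limit need not minimize $d$ on $F$.*

PROOF. The inequality uses only weak convergence. Let $Q_N$ be the operator of averaging over the dyadic intervals of length $2^{-N}$. Applying the definition of $C_p$ on each interval gives $\|I-Q_N\|\le C_p$. In the identity

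$$x_k-w=(I-Q_N)(x_k-y)+Q_N(x_k-w)+(I-Q_N)(y-w),$$

the second term on the right tends to zero as $k\to\infty$, and the third as $N\to\infty$. Hence $d(w)\le C_p\,d(y)$.

For sharpness, choose $\phi$ with $\|\phi\|_p=1$ and $\|\phi-\int\phi\|_p>C_p-\varepsilon$. After rearrangement we may assume it nonincreasing. Iterate the mapping of Theorem 4 from $\phi_m$, with $m$ large. The weak limit is $w=\int\phi$. Every $\phi_n$ has the distribution of $\phi$, so (B) gives $d(w)\ge C_p-2\varepsilon$. On the other hand, $0\in F$ and $d(0)\le\|\phi_m\|_p=1$. ∎
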